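\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\supp}{supp}

\title{\bf Mass Imputation with Several Reference Surveys:\\ A Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Summary.}
The variables that govern participation in a non-probability sample are often divided among several probability surveys, none of which records them all. We determine how accurately a population mean can then be estimated. Each survey classifies the population into at most $K$ cells, participation is a product of bounded factors, one per survey, and the covariates may be arbitrarily dependent. With samples of size $n\ge K$, the minimax error is $\min\{K^{3/2}n^{-1/2},(K/n)^{1/4}\}$ for two surveys. For three or more it is $(K/n)^{1/4}$ once $K$ exceeds a multiple of $\log n$. These rates hold up to a factor $K^{o(1)}$ for every pattern of overlap among non-nested questionnaires, and we also give the rates for unequal sample sizes. They are attained by hot deck mass imputation with truncated raking factors. They cannot be improved even if the outcome follows a logistic regression with known coefficients. For the classical problem of adjusting a biased sample to two census margins, the limit of uniform root-$n$ estimation is $K=n^{1/4+o(1)}$.

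\section{Introduction}

Volunteer panels deliver large samples quickly, but the chance that a given person takes part is unknown. The usual remedy is to borrow the covariate distribution from a probability survey of the same population. One can then weight the volunteers by estimated propensities \citep{chen2020}, or fit a prediction model to the volunteers and impute the study variable throughout the probability sample. \citet{kim2021} established root-$n$ inference for the second method, known as mass imputation. \citet{wu2022} reviews both.

That theory requires one reference survey to record every covariate needed for the adjustment, and the application in \citet{kim2021} shows how restrictive this is. A Pew Research Center sample could be paired with the Current Population Survey (CPS), which supplies volunteering and income, or with the Behavioral Risk Factor Surveillance System (BRFSS), which supplies household and health variables. The estimated rate of participation in school groups was $0.134$ with the first and $0.198$ with the second, with standard errors of about $0.004$ and $0.005$. The authors discuss how to choose between the surveys, and they close by calling for probability surveys with rich auxiliary information. If both sets of covariates matter, neither choice is consistent. Can several partial surveys, used together, do the work of one complete survey?

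The classical tool for using several margins is raking \citep{deming1940,deville1992}. It is justified for a biased sample when selection is multiplicative \citep{little1991}, and its variance can be estimated when the margins come from a sample \citep{opsomer2021}. These results concern a fixed table. \citet{bickel1991} and \citet{liu2024} treat growing or large tables, with known margins and no selection bias. \citet{rigollet2025} obtain root-$n$ rates from two sampled margins in entropic optimal transport, where the dependence between the two variables is known and bounded. For well-conditioned estimating equations, bias correction permits more than $n^{1/2}$ parameters \citep{lin2024}. For a single classification into $K$ arbitrary cells, the error is $n^{-1/2}+K/n$ up to a logarithm \citep{zeng2024}. Without a participation model, separate margins give only bounds \citep{marbach2026}. We know of no earlier minimax theory for a biased sample and several reference surveys that leaves the dependence among the covariates unrestricted. Such freedom matters because survey variables overlap in meaning, and many combinations of answers are rare or impossible.

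This paper gives that theory, and the rates differ from all of those above. Partial surveys suffice for uniformly consistent estimation, but the error can be the fourth root of $K/n$. The main work is the lower bound. It shows that sampling errors in different cells can accumulate instead of cancelling, and that the accumulated error can then be magnified, whatever estimator is used.

Section~\ref{setup} states the model and Section~\ref{estimator} defines the estimator. Section~\ref{theory} contains the upper and lower bounds, and Section~\ref{practice} draws their consequences for the use of reference surveys. Section~\ref{remarks} records what remains open. All proofs are in the Supplementary Material, Section~\ref{proofs}.

\section{Problem Setup}\label{setup}

Let $P$ be the population distribution of a vector $\bX$ of categorical covariates and a study variable $Y\in[0,1]$. The target is $\theta=E_P(Y)$, and $m(\bx)=E_P(Y\mid\bX=\bx)$ is the regression function. The non-probability sample $B$ records $(\bX,Y)$. There are also $J$ probability samples, and $A_j$ records only the subvector $\bX_{S_j}$. The sets $S_1,\ldots,S_J$ may overlap in any way, provided that none is contained in another. Table~\ref{data} shows the case of the CPS and the BRFSS.

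\begin{table}[ht]
\centering
\caption{Variables observed with two reference surveys}\label{data}
\begin{tabular}{c|cccc|c}
\hline
Sample & $\bX_{S_1\cap S_2}$ & $\bX_{S_1\setminus S_2}$ & $\bX_{S_2\setminus S_1}$ & $Y$ & Known design\\
\hline
$A_1$ & \checkmark & \checkmark & & & Yes\\
$A_2$ & \checkmark & & \checkmark & & Yes\\
$B$ & \checkmark & \checkmark & \checkmark & \checkmark & No\\
\hline
\end{tabular}
\end{table}

A \emph{cell} of survey $j$ is a value of $\bX_{S_j}$ with positive probability. We assume that each survey has at most $K$ cells. A function is \emph{additive} if it has the form $f(\bx)=\sum_jf_j(\bx_{S_j})$ on the support of $\bX$. We write $\|f\|_+$ for the smallest value of $\sum_j\max|f_j|$ among such representations.

Let $\delta$ indicate participation in $B$. An interaction between covariates that are never observed together need leave no trace in the reference surveys, so some restriction is required. We use the model underlying raking:
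\begin{equation}\label{model}
\Pr(\delta=1\mid\bX,Y)=\Pr(\delta=1)\,e^{-h(\bX)},\qquad
h(\bx)=\sum_{j=1}^Jh_j(\bx_{S_j}),\qquad \max|h_j|\le H.
\end{equation}
It allows all interactions within a survey, and it implies the positivity and transportability conditions of \citet{kim2021}. Sample $B$ consists of $n_B$ independent draws from the distribution $Q$ of $(\bX,Y)$ given $\delta=1$. Thus $dP/dQ=e^h$.

Let $P_j(c)$ be the probability of cell $c$ of survey $j$, and let $\hat P_j(c)$ be its survey-weighted proportion in $A_j$, a sample of size $n_j$. The upper bound needs only a bounded design effect:
\begin{equation}\label{design}
E\{\hat P_j(c)-P_j(c)\}^2\le D\,P_j(c)/n_j .
\end{equation}
For the lower bounds the samples are mutually independent and each $A_j$ is a simple random sample with replacement. We allow $n_j=\infty$, meaning that $P_j$ is known from a census, and put $n_A=\min_jn_j$. The minimax error is
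\[
\mathcal R=\inf_{\hat\theta}\ \sup_{(P,Q)}E|\hat\theta-\theta|,
\]
where the supremum is over all pairs that satisfy (\ref{model}) and have at most $K$ cells per survey.

A small example shows where a fourth root can come from. Suppose that two surveys record income in interlaced brackets, so that $X_2-X_1\in\{0,1\}$, and let $Y=X_2-X_1$. Under $Q$, let $Y$ be a fair coin independent of $X_1$, and let $X_1=i$ with probability $\varphi_i=(2/\ell)\sin^2(\pi i/\ell)$ for $0\le i\le\ell$, where $\ell\ge2$. One possible population is $P=Q$. In another, the coin has mean $(1+1/\ell)/2$. Its log density ratio is linear in $X_2-X_1$ with slope about $2/\ell$, so (\ref{model}) holds with $H=3$. The two populations have the same distribution of $X_1$. The chi-squared divergence between their distributions of $X_2$ is
\[
\frac1{\ell^2}\sum_{i=1}^{\ell}\frac{(\varphi_i-\varphi_{i-1})^2}{2(\varphi_i+\varphi_{i-1})}
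\le\frac1{\ell^2}\sum_{i=1}^{\ell}(\varphi_i^{1/2}-\varphi_{i-1}^{1/2})^2\le\frac{\pi^2}{\ell^4}.
\]
Detecting this change of $1/(2\ell)$ in $\theta$ takes order $\ell^4$ reference respondents. A survey that asked both questions would need order $\ell^2$.

\section{Mass Imputation with Truncated Raking Factors}\label{estimator}

Fix $\Lambda>H$. Let $(\hat h_1,\ldots,\hat h_J)$ be any minimizer of the convex function
\begin{equation}\label{rake}
\frac1{n_B}\sum_{i\in B}\exp\Big\{\sum_jf_j(\bx_{i,S_j})\Big\}-\sum_j\sum_c\hat P_j(c)f_j(c)
\qquad\text{subject to }|f_j(c)|\le\Lambda,
\end{equation}
and put $\hat h=\sum_j\hat h_j$. Minimizing over one $f_j$ is a raking step followed by truncation of that factor to $[e^{-\Lambda},e^{\Lambda}]$. The same truncated scaling is used in unbalanced optimal transport \citep{chizat2018}. A solution exists even when some cells have no donors or the surveys disagree about shared variables.

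Now choose any $A_j$ as the recipient. Each of its units receives as donors the members of $B$ in the same cell, with fractional weights proportional to $e^{\hat h(\bx_i)}$, as in fractional hot deck imputation \citep{kimfuller2004}. The imputed mean in cell $c$ and the mass imputation estimator are
\begin{equation}\label{mi}
\hat y_c=\frac{\sum_{i\in B:\,\bx_{i,S_j}=c}e^{\hat h(\bx_i)}y_i}{\sum_{i\in B:\,\bx_{i,S_j}=c}e^{\hat h(\bx_i)}},
\qquad
\hat\theta_I=\sum_c\hat P_j(c)\,\hat y_c .
\end{equation}
A cell without donors receives any value in $[0,1]$. The other reference surveys enter through the fractional weights. These do not involve $Y$, so one imputed file serves every study variable.

\section{Main Theory}\label{theory}

Throughout, $c$ and $C$ in inequalities denote positive constants that depend only on $J$, $H$, $\Lambda$ and $D$. Define
\begin{equation}\label{rate}
\eta=\Big(\frac K{n_A}\Big)^{1/2}+\frac K{n_B},
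\qquad
\rho(\kappa)=n_B^{-1/2}+\min\{\kappa\eta,\ \eta^{1/2},\ 1\}.
\end{equation}
Let $\|\cdot\|$ be the norm of $L^2(P)$, and let $g_0$ be the projection of $Y$ on the additive functions in that norm.

\begin{theorem}\label{upper}
Under (\ref{model}) and (\ref{design}), for every choice of recipient,
\begin{equation}\label{oracle}
E|\hat\theta_I-\theta|\le C\Big[n_B^{-1/2}+\inf_{g\ \mathrm{additive}}\big\{(1+\|g\|_+)\,\eta+\|g-g_0\|\,\eta^{1/2}\big\}\Big].
\end{equation}
In particular, the error is at most $C\rho(K)$ when $J=2$, and at most $C\rho(e^{CK})$ when $J\ge3$.
\end{theorem}

The estimator is therefore uniformly consistent whenever $K=o\{\min(n_A,n_B)\}$, with no outcome model and no lower bound on cell probabilities. By (\ref{oracle}), an error much larger than $n_B^{-1/2}+\eta$ occurs only if the linear regression of $Y$ on the cell indicators needs large coefficients.

Our main result is that no estimator does appreciably better. Write $\expit(t)=1/(1+e^{-t})$.

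\begin{theorem}\label{lower}
Let $J\ge2$, $H>0$ and $K\ge2^{J-1}$. For all non-nested sets $S_1,\ldots,S_J$ and all sample sizes,
\[
\mathcal R\ \ge\ c\,e^{-C\sqrt{\log K}}\times
\begin{cases}\rho(K),&J=2,\\ \rho(e^{cK}),&J\ge3.\end{cases}
\]
The bound already holds on a family of populations in which every cell has probability at least $c/K$, the vector $\bX$ takes at most $CK$ values, and $Y$ is binary with a common, known regression function
\[
m(\bx)=\expit\Big\{\sum_j\beta_j(\bx_{S_j})\Big\},\qquad \beta_j(\cdot)\in\{0,1\}.
\]
The same bound holds for the largest expected length of any confidence interval that has coverage at least $0.95$ throughout this family.
\end{theorem}

The factor $e^{-C\sqrt{\log K}}$ is $K^{-o(1)}$. Also, $\rho(e^{cK})=\rho(e^{CK})$ once $K$ exceeds a multiple of $\log(1/\eta)$. The two theorems thus give the rates in the last two rows of Table~\ref{rates}. The first row is the standard upper bound for imputing cell means from one complete survey; compare \citet{zeng2024}.

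\begin{table}[ht]
\centering
\caption{Error rates for $n_B=n\ge K$, up to a factor $K^{o(1)}$}\label{rates}
\renewcommand{\arraystretch}{1.3}
\small
\begin{tabular}{l|c|c}
\hline
Reference surveys & Sampled, $n_A=n$ & Censuses, $n_A=\infty$\\
\hline
One (upper bound) & $n^{-1/2}+K/n$ & $n^{-1/2}+K/n$\\
Two & $\min\{K^{3/2}n^{-1/2},(K/n)^{1/4}\}$ & $n^{-1/2}+\min\{K^2/n,(K/n)^{1/2}\}$\\
Three or more, $K\ge C\log n$ & $(K/n)^{1/4}$ & $(K/n)^{1/2}$\\
\hline
\end{tabular}
\end{table}

The proof of Theorem~\ref{lower} joins two structures in one population. The first consists of order $K$ small subtables. In each, model (\ref{model}) makes the mass of certain rare covariate patterns a square-root function of a quantity that the data measure poorly. An average of square roots is not determined by a few moments, so the total rare mass remains uncertain by almost $\eta$. The second structure is a chain of common covariate patterns, along which the margin constraints turn this uncertainty into a change of almost $\kappa\eta$ in $\theta$. Bounded factors permit $\kappa$ up to about $\eta^{-1/2}$. The chain uses order $\kappa$ cells with two surveys, and order $\log\kappa$ cells with three.

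The usual positivity condition bounds the propensity itself, whereas (\ref{model}) bounds each factor. With three surveys the usual condition is not enough.

\begin{theorem}\label{impossible}
Let $J\ge3$, let $n_1,\ldots,n_J$ be finite, and let $0<\epsilon\le1$. In (\ref{model}), replace the bounds on the $h_j$ by $\max h-\min h\le\epsilon$ on the support of $\bX$. If $K\ge C\log(n_1+\cdots+n_J)$, the minimax error is at least $c\epsilon$, even when $Q$ and $m$ are known.
\end{theorem}

\section{Consequences for the Use of Reference Surveys}\label{practice}

\subsection{The role of the sample sizes}

With one reference survey, its sampling error is negligible once $n_A$ is much larger than $n_B$ \citep{kim2021}. With several, the smallest survey determines the rate, even if all the others are censuses. In the range where the rate is $\eta^{1/2}$, the reference term dominates until $n_A$ reaches order $n_B^2/K$.

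\subsection{The role of the prediction model}

Suppose that $m$ is known. If it is additive with bounded components, each component can be averaged over its own survey, and the error is $O(n_A^{-1/2})$ under simple random sampling. Theorem~\ref{lower} shows that passing from a linear to a logistic model can remove this advantage. In the worst case, knowing the logistic model exactly gives the same exponent as having no outcome model.

By contrast, mass imputation into one complete survey of size $n_0$ has error $O(n_0^{-1/2})$ for any known $m$. In the fourth-root range, separate surveys of $n_A$ respondents each therefore guarantee no more than a complete survey of about $(n_A/K)^{1/2}$ respondents. This gives quantitative support to the call of \citet{kim2021} for reference surveys with rich questionnaires.

\subsection{Raking to census margins}

The last column of Table~\ref{rates} concerns the problem of \citet{deming1940} for a biased sample. With two margins, error $O(n^{-1/2})$ is attainable uniformly if $K=O(n^{1/4})$, and is unattainable if $K\ge n^{1/4+\epsilon}$ for a fixed $\epsilon>0$. With three margins it is unattainable if $K\ge n^{\epsilon}$. No bias correction can pass these limits without further assumptions on the population.

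\section{Concluding Remarks}\label{remarks}

An analyst with several partial reference surveys need not choose among them. Truncated raking combines them into one imputed file with essentially the best possible uniform guarantee. That guarantee is much weaker than the one a complete survey provides.

The lower bounds describe strongly dependent covariates. They do not say that a particular application, such as the Pew study, is this difficult, and we have made no numerical study. Two gaps remain in the rates: the factor $e^{C\sqrt{\log K}}$, and the constant in the exponent of $e^{cK}$ for three or more surveys with very few cells. It would also be useful to have confidence intervals whose length adapts to the population-specific bound (\ref{oracle}).

\section{Supplementary Material}\label{proofs}

\subsection{Proof of Theorem~\ref{upper}}

Write $Q_n$ for the empirical distribution of $B$, and $Qf$ for the mean of $f$ under $Q$. The norms of $L^2(P)$ and $L^2(Q)$ are equivalent by (\ref{model}). The additive functions form a space of dimension at most $JK$. For bounded $\phi(\bx,y)$, let
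\[
Z(\phi)=\sup\{|(Q_n-Q)(\phi f)|:\ f\text{ additive},\ Qf^2\le1\}.
\]
Expanding $f$ in an orthonormal basis gives
\begin{equation}\label{Z}
E\,Z(\phi)^2\le JK\max\phi^2/n_B .
\end{equation}

We use Theorem 14.1 of \citet{wainwright2019}. It states that if a star-shaped class is uniformly bounded by $b$, and the Rademacher complexity of its members with $Qf^2\le t^2$ is at most $t^2/b$, then
\[
|Q_nf^2-Qf^2|\le (Qf^2+t^2)/2
\]
throughout the class, with probability at least $1-c_1e^{-c_2n_Bt^2/b^2}$ for universal $c_1,c_2$. Take the additive functions bounded by $b=2J\Lambda$. By the same basis expansion, the complexity is at most $t(JK/n_B)^{1/2}$. Integrating the tail bound over $t\ge b(JK/n_B)^{1/2}$ shows that
\begin{equation}\label{U}
U=\sup_f\{|Q_nf^2-Qf^2|-Qf^2/2\}\quad\text{satisfies}\quad 0\le EU\le CK/n_B .
\end{equation}

\medskip\noindent\emph{Step 1: the fitted factors.}
Put $\Delta_j=\hat h_j-h_j$ and $\Delta=\sum_j\Delta_j$. Let $r_j(c)=\hat P_j(c)-Q_n(e^{\hat h}1\{\bX_{S_j}=c\})$ be the calibration residual, and set
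\[
V=\sum_{j,c}|r_j(c)|,\qquad W=\sum_{j,c}|\hat P_j(c)-P_j(c)|.
\]
By (\ref{design}) and the Cauchy--Schwarz inequality, $EW\le J(DK/n_A)^{1/2}$.

The derivative of (\ref{rake}) in $f_j(c)$ at the minimizer is $-r_j(c)$. Hence $r_j(c)\ne0$ forces $\hat h_j(c)=\Lambda\,\mathrm{sign}\,r_j(c)$, and
\[
(\Lambda-H)V\le\sum_{j,c}r_j(c)\Delta_j(c)
=\sum_j(\hat P_j-P_j)\Delta_j+(Q-Q_n)(e^h\Delta)-Q_n\{(e^{\hat h}-e^h)\Delta\}.
\]
Now $(e^{\hat h}-e^h)\Delta\ge e^{-J\Lambda}\Delta^2$ and $Q_n\Delta^2\ge Q\Delta^2/2-U$. Therefore
\[
V+Q\Delta^2\le C\{W+U+Z(e^h)(Q\Delta^2)^{1/2}\},
\]
which implies $V+Q\Delta^2\le C\{W+U+Z(e^h)^2\}$. With (\ref{Z}) and (\ref{U}), this yields
\begin{equation}\label{basic}
E(V+W+Q\Delta^2+Q_n\Delta^2)\le C\eta .
\end{equation}

\medskip\noindent\emph{Step 2: the estimator.}
By (\ref{mi}), $|\hat\theta_I-Q_n(e^{\hat h}Y)|=|\sum_cr_j(c)\hat y_c|\le V$. Fix an additive $g$ and put $\phi=e^h(Y-g)$, so that $\max|\phi|\le C(1+\|g\|_+)$. Then
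\begin{align*}
Q_n(e^{\hat h}Y)-\theta={}&\{Q_n(e^{\hat h}g)-Pg\}+Q_n\{\phi(e^\Delta-1-\Delta)\}+(Q_n-Q)(\phi\Delta)\\
&+P\{(Y-g)\Delta\}+(Q_n-Q)\phi .
\end{align*}
The first three terms are bounded in absolute value by
\[
\|g\|_+(V+W),\qquad C\max|\phi|\,Q_n\Delta^2,\qquad Z(\phi)(Q\Delta^2)^{1/2}.
\]
By (\ref{Z}) and (\ref{basic}), each bound has expectation at most $C(1+\|g\|_+)\eta$. The fourth term equals $P\{(g_0-g)\Delta\}$ because $\Delta$ is additive, so its mean absolute value is at most $C\|g-g_0\|\eta^{1/2}$. The last has mean zero and standard deviation at most $C(1+\|g-g_0\|)n_B^{-1/2}$. Since $n_B^{-1/2}\le\eta^{1/2}$, this proves (\ref{oracle}).

\medskip\noindent\emph{Step 3: uniform bounds.}
The error is at most one, and $g=0$ gives $C\eta^{1/2}$ when $\eta\le1$. It remains to bound $\|g_0\|_+$. Let $G$ be the matrix whose rows are indexed by the support of $\bX$ and whose $p\le JK$ columns form a maximal independent set of cell indicators. The coefficients of $g_0$ solve a weighted least squares problem with design $G$ and response $m$. By Cramer's rule and the Cauchy--Binet formula, they are a convex combination of the vectors $G_I^{-1}m_I$, where $I$ ranges over sets of $p$ rows with $G_I$ nonsingular \citep{bental1990}.

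For $J=2$, $G$ is a submatrix of the incidence matrix of a bipartite graph. It is totally unimodular, so the entries of $G_I^{-1}$ lie in $\{0,\pm1\}$ and $\|g_0\|_+\le4K$. In general, each row has at most $J$ ones and $|\det G_I|\ge1$. Hadamard's inequality then bounds the entries of $G_I^{-1}$ by $J^{p/2}$, and $\|g_0\|_+\le e^{CK}$. \qed

\subsection{Tools for the lower bounds}

\emph{Testing.} Suppose that two priors on populations give distributions of the data within total variation $1/4$. Suppose also that they place $\theta$, each with probability at least $7/8$, in two respective sets at distance $\epsilon$. Assigning an estimate to the nearer set defines a test whose two error probabilities sum to at least $3/4$. Under one prior the estimate therefore errs by at least $\epsilon/2$ with probability at least $1/4$, and the minimax error is at least $\epsilon/8$. Under either prior, an interval with coverage $0.95$ meets both sets with probability at least $1-2(1/8+0.05)-1/4=0.4$. Its largest expected length is thus at least $0.4\epsilon$.

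\medskip\noindent\emph{Reduction to line sums.} Given a point $x=(x_1,\ldots,x_J)$ with integer labels, let covariate number $l$ be the list $(x_i:\ l\notin S_i)$. Survey $j$ reveals $x_i$ exactly when $S_j\setminus S_i$ is nonempty, that is, when $i\ne j$. Every non-nested system therefore contains the following problem. The population is a $J$-way table, the cells of survey $j$ are its \emph{lines} in direction $j$, and $P_j$ gives the sums along those lines. We work with this table from now on. By linear algebra, a function on a finite set of points is additive if and only if it is orthogonal to every array on that set with zero line sums.

\medskip\noindent\emph{Attachment.} To \emph{attach} a finite pattern with a marked point to an existing set at $x$, relabel each coordinate of the pattern so that the marked point becomes $x$ and all other labels are new. A line that meets both parts must pass through $x$. A function that is additive on each part is then additive on their union: shift its $J$ components on the new part by constants so that they agree with the old components on the lines through $x$. These constants sum to zero. If the components on the old and new parts were bounded by $b$ and $b'$, the resulting components are bounded by $b+2b'$.

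\medskip
The first lemma constructs the magnifying chain. That line sums of three-way tables behave much worse than those of two-way tables is well known in algebraic statistics \citep{deloera2006,bernstein2017}. We need the following quantitative form.

\begin{lemma}\label{chain}
For each integer $\ell\ge1$ there are a point $o$ and an array $\zeta$, supported on at most $C\ell$ points other than $o$, with the following properties. The quantity $\kappa=\sum|\zeta|$ is within constant factors of $\ell$ if $J=2$, and of $2^\ell$ if $J\ge3$. Moreover:
\begin{enumerate}
\item[(a)] $\zeta$ has the same line sums as a unit mass at $o$.
\item[(b)] Every function $f$ on $\supp\zeta$ is additive, with $\|f\|_+\le C\kappa\max|f|$.
\item[(c)] There is a set of lines, each meeting $\supp\zeta$ and avoiding $o$, such that if $N(x)$ counts those through $x$ and $m=\expit(N)$, then $|\sum\zeta\,(m-1/2)|\ge c\kappa$.
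\end{enumerate}
\end{lemma}

\begin{proof}
Put $\sigma_k=\expit(k)-1/2$. Strict concavity gives $\sigma_k<k\sigma_1$ for $k\ge2$.

For $J=2$, take labels modulo $2\ell$ and $o=(0,0)$. Let $\zeta=1$ at all points $(i,i+1)$, and $\zeta=-1$ at $(i,i)$ for $i\ne0$. Then (a) holds. The support is a path in the bipartite graph of rows and columns, and solving successively along it gives (b). For (c), take the rows and columns with odd labels. The sum is $\ell(2\sigma_1-\sigma_2)$.

For $J=3$, consider the array $z$ with layers
\[
\begin{pmatrix}0&0&0\\0&\mathbf 1&-1\\0&-1&1\end{pmatrix},\qquad
\begin{pmatrix}0&1&-1\\-1&-1&\mathbf 2\\1&0&-1\end{pmatrix},\qquad
\begin{pmatrix}0&-1&1\\1&0&-1\\-1&1&0\end{pmatrix}.
\]
Its line sums vanish, and up to a scalar it is the only such array on its support. Indeed, the first and third layers are single cycles, so each is determined up to a scalar. The vertical line at row 3, column 2 ties these scalars together, and the vertical lines then determine the middle layer. For $J>3$, take the tensor product of $z$ with $J-3$ copies of $(1,-1)$. Both properties persist, and we keep the two bold entries in the first slice.

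Start at a point $o_0=o$. For $i=1,\ldots,\ell$, attach a copy $z_i$ with its bold entry $1$ at $o_{i-1}$, and call the position of its bold entry $2$ the point $o_i$. Set
\[
\zeta=1_{\{o\}}-\sum_{i=1}^{\ell}(-2)^{i-1}z_i .
\]
Then (a) holds. Among the points of these copies, $\zeta$ vanishes exactly at $o_0,\ldots,o_{\ell-1}$. Also $2^\ell=|\zeta(o_\ell)|\le\kappa\le C2^\ell$.

Given $f$ on $\supp\zeta$, define $f(o_{i-1})$ for $i=\ell,\ldots,1$ by requiring $\sum z_if=0$. Since $|f(o_{i-1})|\le2|f(o_i)|+C\max_{\supp\zeta}|f|$, the extended function is additive on copy $i$ with components at most $C2^{\ell-i}\max_{\supp\zeta}|f|$. Attaching the copies in turn and summing these bounds proves (b).

For (c), take the $J$ lines through $o_\ell$. They avoid $o$, because $o_\ell$ and $o$ differ in two coordinates. Any point other than $o_\ell$ lies on at most one of them, so
\[
m-1/2=\sigma_1N+(\sigma_J-J\sigma_1)1_{\{o_\ell\}}.
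\]
By (a), $\sum\zeta N=0$. The required sum is therefore $(\sigma_J-J\sigma_1)\zeta(o_\ell)$.
\end{proof}

The second lemma is a version of the moment matching method of \citet{lepski1999} and \citet{cai2011}.

\begin{lemma}\label{mix}
Let $R$ be a distribution on a finite set. Let $\psi_1,\ldots,\psi_M$ have disjoint supports and satisfy $R\psi_i=0$ and $nR\psi_i^2\le e^{-2L}$. Take two priors on $[-1,1]$ whose moments of order less than $L$ agree. Draw $v_1,\ldots,v_M$ independently from one of them, and then draw $n$ observations from $(1+\sum_iv_i\psi_i)R$, assumed nonnegative. The two resulting distributions of the observations are within total variation $2Me^{-L^2}$.
\end{lemma}

\begin{proof}
Condition on which support, if any, contains each observation. The distribution of these assignments does not depend on $v$, and the $M$ groups are conditionally independent. Suppose that support $i$ has probability $p$ and receives $k$ observations. Relative to independent draws from $R$ restricted to this support, the two mixture densities differ by
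\[
\sum_{I\subset\{1,\ldots,k\}}\lambda_{|I|}\prod_{t\in I}\psi_i(X_t),
\]
where $\lambda_r$ is the difference of the $r$th prior moments. The terms are orthogonal, so the squared norm is at most $4\sum_{r\ge L}\binom kr(R\psi_i^2/p)^r$. Since $E\binom kr\le(np)^r/r!$, its expectation is at most $8e^{-2L^2}$. The group thus contributes at most $2e^{-L^2}$ to the total variation. Sum over $i$.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}

Number the surveys so that $n_1=n_A$. On the cube $\{0,1\}^J$ put $\chi(x)=-(-1)^{x_1+\cdots+x_J}$. Up to a scalar, this is the only array on the cube with zero line sums. Given $\bX$, the outcome $Y$ will always be Bernoulli with mean $m(\bX)$.

\medskip\noindent\emph{Step 1: the parametric terms.}
Take $P=Q=2^{-J}(1\pm\epsilon\chi)$ on the cube, with $\epsilon=cn_B^{-1/2}$. Let $m=\expit(N)$, where $N(x)$ counts the lines through both $x$ and the origin. The margins do not depend on the sign, and $|\sum\chi m|=J\sigma_1-\sigma_J>0$. The testing argument gives $\mathcal R\ge cn_B^{-1/2}$.

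Next let $Q$ be uniform on the face $x_1=1$, and $P=(1\pm\epsilon\chi)Q$ with $\epsilon=cn_A^{-1/2}$. Each point is alone in its cell of survey 1, so (\ref{model}) holds. The other margins do not depend on the sign. Taking $m=\expit(1)$ at one point and $1/2$ elsewhere gives $\mathcal R\ge cn_A^{-1/2}$.

These two bounds prove the theorem for bounded $K$. Assume from now on that $K$ is large. We treat two cases together:
\[
\text{Case A: }\ \bar\eta=\min\{(K/n_A)^{1/2},1\};\qquad
\text{Case B: }\ \bar\eta=\min\{K/n_B,1\}.
\]
A case with $\bar\eta=0$ is omitted. Let $\kappa_0=K$ if $J=2$, and $\kappa_0=e^{cK}$ with $c$ small if $J\ge3$. Choose the chain in Lemma~\ref{chain} with at most $K/2$ points and with $\kappa$ within constant factors of $\min(\kappa_0,\bar\eta^{-1/2})$. It suffices to obtain, in each case, a separation of $ce^{-C\sqrt{\log K}}\kappa\bar\eta$ in the testing argument.

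\medskip\noindent\emph{Step 2: two priors.}
Let $M=\lfloor K/2^{J+1}\rfloor$ and $L=\lceil\{\log(8M)\}^{1/2}\rceil$, and fix a small constant $\gamma\in(0,1]$. Let $y=\gamma I/L$, where $I$ is binomial with parameters $(L,1/2)$, conditioned to be even under the first prior and odd under the second. The difference of the two means of a function $F(y)$ is, up to sign, $2^{1-L}$ times its $L$th finite difference with step $\gamma/L$. Hence moments of order less than $L$ agree.

For $F(y)=(1+y)^{1/2}$, we have $|F^{(L)}|\ge(L-1)!\,4^{-L}$ on $[0,1]$. By the mean value theorem for finite differences, the two means of $F(y)$ differ by at least
\begin{equation}\label{gap}
2^{1-L}(\gamma/L)^L(L-1)!\,4^{-L}\ \ge\ (\gamma e^{-4})^L=:\xi .
\end{equation}
Note that $e^{-C\sqrt{\log K}}\le\xi\le e^{-4L}$. Put
\[
s=c_0\,\xi\bar\eta,\qquad a=s/(2M),
\]
where $c_0$ is a small constant chosen after $\gamma$. Then $\kappa^2s\le Cc_0\xi$.

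Draw $y_1,\ldots,y_M$ independently from either prior. In Case A, set $d_{2i-1}=-d_{2i}=\pm y_i^{1/2}$ with independent fair signs, and $b_k=0$ for all $k$. In Case B, set $b_{2i-1}=b_{2i}=y_i$, and $d_k=0$ for all $k$. In both cases $\sum_kd_k=0$, and $d_k^2+b_k=y_i$ for $k\in\{2i-1,2i\}$.

\medskip\noindent\emph{Step 3: the populations.}
Attach $2M$ cubes to $\supp\zeta\cup\{o\}$, each with its origin at $o$. The population is supported on all the resulting points except $o$. There are at most $K$ lines in each direction that meet the support. In each cube, call the unit vectors $e_1,e_2$ \emph{rare} and the other $2^J-3$ nonzero points \emph{common}.

Define a probability distribution $\pi$ by
\[
\pi=\frac{|\zeta|}{4\kappa}+\frac1{4|\supp\zeta|}\ \text{ on the chain},\qquad
\pi=\frac1{4M(2^J-3)}\ \text{ at common points},
\]
and $\pi=0$ at rare points. Let $Q=\pi$, except that in cube $k$
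\[
Q(e_1)=a(1+b_k),\qquad Q(e_2)=a,\qquad Q(e_1+e_2)=\pi(e_1+e_2)-a(2+b_k).
\]
For $u\in[1/2,2]^{2M}$, put $T=a\sum_ku_k$ and
\begin{equation}\label{P}
P=\begin{cases}
\pi-T\zeta&\text{on the chain},\\
\pi+a(u_k-d_k)\chi+2ad_k\,\chi\,1\{x_1=1\}&\text{on cube $k$ without its origin}.
\end{cases}
\end{equation}
In cube $k$, this gives $P(e_1)=a(u_k+d_k)$ and $P(e_2)=a(u_k-d_k)$.

Without its origin, $\chi$ has the line sums of a unit mass at $o$. Since $a\sum_k(u_k-d_k)=T$, Lemma~\ref{chain}(a) shows that the terms $a(u_k-d_k)\chi$ and $-T\zeta$ cancel in every margin. The last term of (\ref{P}) has zero line sums in directions $2,\ldots,J$. Thus $P$ has total mass one, and $P_j=\pi_j$ for $j\ge2$. The margin $P_1$ differs from $\pi_1$ by $\pm2ad_k$ on the lines of cube $k$ that avoid $o$, and nowhere else. No margin depends on $u$.

We now choose $u$ so that (\ref{model}) holds. Write $h=\log(P/Q)$. Uniformly in $u$, the mass $P$ is positive with $|h|\le C\kappa s$ on the chain, and positive with $|h|\le Cs$ at common points. The continuous functions
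\[
\varepsilon_k(u)=\sum_{\text{chain}}\zeta h-\sum_{\text{common points of cube }k}\chi h
\]
therefore satisfy $|\varepsilon_k|\le C\kappa^2s\le1/2$. By Brouwer's theorem there is $u\in[1/2,2]^{2M}$ with
\begin{equation}\label{fixed}
u_k=\{d_k^2+(1+b_k)e^{\varepsilon_k(u)}\}^{1/2}\qquad\text{for all }k .
\end{equation}
Fix such a $u$ for each of the finitely many outcomes of the priors. Since $u_k>|d_k|$, the rare masses are positive too. In cube $k$,
\[
h(e_1)+h(e_2)=\log\frac{u_k^2-d_k^2}{1+b_k}=\varepsilon_k(u).
\]
If we set $h(o)=\sum\zeta h$, it follows that $\sum\chi h=0$ on every full cube. Hence $h$ is additive on each cube. Its values there, and so its components, can be bounded by $C(\gamma^{1/2}+\kappa^2s)$.

On the chain, Lemma~\ref{chain}(b) gives components bounded by $C\kappa^2s$. By part (a), their sum at $o$ is $\sum\zeta h=h(o)$. Every cube is attached at this same point, so the attachment bounds do not accumulate. Thus $h$ is additive on the whole support with components at most $C(\gamma^{1/2}+\kappa^2s)$. This is at most $H$ when $\gamma$ and $c_0$ are small, and (\ref{model}) holds. Every cell contains a chain point or a common point, so it has probability at least $c/K$.

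\medskip\noindent\emph{Step 4: the data do not distinguish the priors.}
In Case A, $Q$ and $P_2,\ldots,P_J$ are fixed. We have $P_1=(1+\sum_iv_i\psi_i)\pi_1$ with $v_i=d_{2i-1}$, where $\psi_i$ is supported on the lines of cubes $2i-1$ and $2i$ that avoid $o$. The opposite signs within a pair give $\pi_1\psi_i=0$. Each such line has mass at least $c/M$, so
\[
n_A\,\pi_1\psi_i^2\le Cn_Aa^2M\le Cn_As^2/K\le Cc_0^2\xi^2\le e^{-2L}.
\]
The odd moments of $v_i$ vanish and its even moments are moments of $y_i$, so Lemma~\ref{mix} applies.

In Case B, all the margins are fixed. Let $Q^0$ denote $Q$ when all $b_k=0$. Then $Q=(1+\sum_iy_i\psi_i)Q^0$, where $\psi_i$ has mean zero and is supported on the points $e_1$ and $e_1+e_2$ of cubes $2i-1$ and $2i$. Here
\[
n_B\,Q^0\psi_i^2\le4n_Ba\le Cn_Bs/K\le Cc_0\xi\le e^{-2L}.
\]
We shall use the same $m$ in all populations, so the outcomes carry no further information. In either case Lemma~\ref{mix} bounds the total variation by $2Me^{-L^2}\le1/4$.

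\medskip\noindent\emph{Step 5: the means are separated.}
Take $m$ from Lemma~\ref{chain}(c). Its lines do not meet the cubes, so $m=1/2$ there. By (\ref{P}),
\[
\theta=\sum\pi m-T\Gamma,\qquad \Gamma=\sum\zeta\,(m-1/2),\qquad|\Gamma|\ge c\kappa .
\]
By (\ref{fixed}), for $c_0$ small,
\[
\Big|\frac Ts-\frac1M\sum_{i=1}^M(1+y_i)^{1/2}\Big|\le C\kappa^2s\le\xi/8 .
\]
Since $M\xi^2\to\infty$ as $K\to\infty$, Chebyshev's inequality places this average within $\xi/8$ of its prior mean with probability at least $7/8$. By (\ref{gap}), the two priors then place $\theta$ in sets at distance at least
\[
|\Gamma|\,s\,\xi/2\ \ge\ c\,\xi^2\kappa\bar\eta\ \ge\ c\,e^{-C\sqrt{\log K}}\min\{\kappa_0\bar\eta,\bar\eta^{1/2}\}.
\]
The testing argument, applied to the largest of the separations in Step 1 and Cases A and B, completes the proof. \qed

\subsection{Proof of Theorem~\ref{impossible}}

Use the chain alone, with $m$ and $\Gamma$ as above. The assumption on $K$ allows $\kappa\ge C_1\sum_jn_j$ for any prescribed constant $C_1$. Put
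\[
Q=|\zeta|/\kappa,\qquad \tau=\epsilon/(3\kappa),\qquad P^{\pm}=(Q\pm\tau\zeta)/(1\pm\tau).
\]
These are probability distributions because $\sum\zeta=1$. By Lemma~\ref{chain}(b), $\log(P^\pm/Q)$ is additive. Its range has length $\log\{(3+\epsilon)/(3-\epsilon)\}\le\epsilon$.

By Lemma~\ref{chain}(a), each margin of $P^\pm$ is within total variation $2\tau$ of the corresponding margin of $Q$. The two distributions of the data are therefore within $4\tau\sum_jn_j\le1/4$ when $C_1\ge6$. The two means differ by
\[
\frac{2\tau}{1-\tau^2}\,\big|\Gamma-Q(m-1/2)\big|\ \ge\ 2\tau(c\kappa-1/2),
\]
which is at least a constant multiple of $\epsilon$ when $C_1$ is large. The testing argument gives the result. \qed

\end{document}
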